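\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\EE}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Large step sizes and acceleration in variance-reduced\\ stochastic proximal point algorithms}
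\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The algorithms SAPA and SVRP are proximal versions of SAGA and SVRG. In experiments they often accept larger step sizes than the gradient methods, but their convergence theory stops near $1/(4L)$. We determine what the proximal step gains. For SAPA on a sum of $n$ convex quadratics, the answer depends on the largest leverage score $\ell$ of a summand. SAPA converges whenever its step size $\alpha$ satisfies $1+\alpha L<(\ell+2/n)^{-1/2}$. With a tuned step size it needs $O((n+\sqrt{n\kappa}+\kappa\sqrt\ell)\log(n/\varepsilon))$ iterations, where $\kappa$ is the condition number, and no step size improves the factor in front of the logarithm in the worst case. Thus SAPA is an accelerated method when $\kappa\ell\le n$, unlike SAGA. For isotropic least squares in dimension $d$ we compute its critical step size exactly; it satisfies $\alpha L=\sqrt{n/(d-1)}+O(1)$. SVRP behaves in the opposite way. With random snapshots, its largest safe step size on smooth convex sums is exactly $(\sqrt5-1)/(2L)$, and beyond that value it can diverge where SVRG converges.
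\end{abstract}

\section{Introduction}
We study stochastic methods for the problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the $f_i$ are convex and $L$-smooth, and both their gradients and their proximity operators can be evaluated. We write $\mu$ for the Polyak--\L{}ojasiewicz (PL) constant of $F$ and $\kappa=L/\mu$.

\paragraph{Stability of proximal steps.}
The main argument for replacing a stochastic gradient step by a proximal step is that a badly chosen step size then does less harm \cite{AD,SGT}. Variance reduction, as in SVRG \cite{JZ} and SAGA \cite{SAGA}, adds a correction made of explicit gradients. It is not clear how much stability survives this correction.

\paragraph{Variance-reduced proximal point algorithms.}
Traor\'e, Apidopoulos, Salzo and Villa \cite{TASV} analyzed SAPA and SVRP. They proved convergence for $\alpha<1/(4L)$ and $\alpha<1/(4L-2\mu)$ respectively, with complexity of order $n+\kappa$ up to a logarithm. The Bregman extension \cite{TO} gives the same range for SAPA in the Euclidean case. For comparison, SAGA converges for $\alpha<1/(2L)$ \cite{MG}. Related methods are studied in \cite{MSU} and, under similarity assumptions on the summands, in \cite{KJ,RSD,GR}.

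Two observations in \cite{TASV} are left unexplained by these results. First, SAPA converges in the experiments for a wider range of step sizes than SAGA, whereas SVRP is sometimes less stable than SVRG. Second, SAPA differs from Point-SAGA \cite{Def} only in that it stores the gradient at $x^k$ rather than at $x^{k+1}$. For strongly convex summands, Point-SAGA has the accelerated complexity $n+\sqrt{n\kappa}$. We therefore ask: \emph{what does storing the earlier point cost, and which property of the data decides whether SAPA behaves like SAGA or like Point-SAGA?}

\paragraph{Leverage scores.}
For quadratic problems the relevant property turns out to be the largest leverage score $\ell$, that is, the largest share of the curvature in any direction that comes from a single summand. For least squares with evenly spread data it is of order $d/n$, however large $\kappa$ is. Quantities of this kind have been used to design faster regression methods, based on momentum or on nonuniform sampling \cite{JKKNS,AKK}. Our aim is not to compete with those methods. We show that $\ell$ controls SAPA as it stands, with uniform sampling and no momentum.

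\paragraph{Contributions.}
\begin{itemize}
\item For convex quadratic summands, we prove sublinear and linear rates for SAPA whenever $1+\alpha L<(\ell+2/n)^{-1/2}$. The resulting complexity is $n+\sqrt{n\kappa}+\kappa\sqrt\ell$, up to a logarithm. The linear rate also holds locally for $C^2$ summands.
\item We find the exact critical step size of SAPA on isotropic problems, and we prove a matching lower bound on its complexity. On the same instances SAGA needs order $\kappa$ iterations for every step size.
\item For general smooth convex summands, we prove that SVRP converges for $\alpha L\le(\sqrt5-1)/2$ and every inner loop length $m\ge2$. With random snapshots this constant is optimal, however small $\ell$ is.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:algo} recalls the algorithms and states the assumptions. Section~\ref{sec:main} contains the convergence results for SAPA. Section~\ref{sec:crit} gives the critical step sizes and the lower bounds. Two computations are deferred to Appendix~\ref{app}.

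\section{Algorithms and assumptions}\label{sec:algo}
\subsection{Notation}
We set $[n]=\{1,\dots,n\}$, $F_*=\min F$ and $\av v_i=\frac1n\sum_{i=1}^nv_i$. For a positive semidefinite matrix $S$ we write $\norm v_S^2=\ip{v,Sv}$, and $\preceq$ is the semidefinite order. The indices $i_k$ are independent and uniform on $[n]$. Throughout,
\[
a=\alpha L,\qquad b=1+\alpha L.
\]

\subsection{Algorithms}
Both algorithms are taken from \cite[Section 4]{TASV}.

\begin{algorithm}[SAPA]
Let $\alpha>0$, $x^0\in\R^d$ and $\phi_i^0=x^0$ for all $i$. For $k=0,1,\dots$, set
\[
x^{k+1}=\prox_{\alpha f_{i_k}}\big(x^k+\alpha\nabla f_{i_k}(\phi^k_{i_k})-\alpha\av\nabla f_i(\phi_i^k)\big),\qquad \phi_{i_k}^{k+1}=x^k,
\]
and leave the other $\phi_i$ unchanged.
\end{algorithm}

\begin{algorithm}[SVRP]
Let $\alpha>0$, $m\ge2$ and $\tilde x^0\in\R^d$. Given the snapshot $\tilde x^s$, set $x^0=\tilde x^s$, draw fresh indices, and compute
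\[
x^{k+1}=\prox_{\alpha f_{i_k}}\big(x^k+\alpha\nabla f_{i_k}(\tilde x^s)-\alpha\nabla F(\tilde x^s)\big),\qquad k=0,\dots,m-1.
\]
The next snapshot is either drawn uniformly from $x^0,\dots,x^{m-1}$ (option I) or equal to their average (option II).
\end{algorithm}

SAGA and SVRG are obtained by replacing each step $\prox_{\alpha f_i}(x^k+\alpha e)$ by $x^k+\alpha e-\alpha\nabla f_i(x^k)$.

\subsection{Assumptions}
\begin{assumptions}\label{ass}\
\begin{enumerate}
\item[(A.i)] Each $f_i$ is convex and $L$-smooth, and $\argmin F\neq\varnothing$.
\item[(A.ii)] For some $\mu>0$, $\norm{\nabla F(x)}^2\ge2\mu(F(x)-F_*)$ for all $x$. This implies $F(x)-F_*\ge\frac\mu2\dist(x,\argmin F)^2$.
\item[(A.iii)] Each $f_i$ is quadratic, with Hessian $Q_i$, and $Q=\av Q_i\ne0$.
\end{enumerate}
\end{assumptions}

We always assume (A.i) and (A.ii). We also assume (A.iii), except in Corollary~\ref{cor:local} and Theorem~\ref{thm:svrp}. Under (A.iii), $\mu$ can be taken to be the smallest nonzero eigenvalue of $Q$. The \emph{largest leverage score} is
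\[
\ell=\min\Big\{\lambda:\ Q_i\preceq\lambda\sum_{j=1}^nQ_j\ \text{ for all }i\Big\},\qquad\text{and we set}\quad\bar\ell=\ell+\frac2n .
\]
It satisfies $1/n\le\ell\le\min\{1,\kappa/n\}$ and is invariant under invertible linear changes of variables. For least squares with data matrix $\mathsf A$ and rows $\mathsf a_i$, it is the usual quantity $\max_i\mathsf a_i^\top(\mathsf A^\top\mathsf A)^\dagger\mathsf a_i$. These $n$ scores have mean $\operatorname{rank}(\mathsf A)/n$.

Our condition on the step size of SAPA is
\begin{equation}\label{step}
\epsilon:=1-(1+\alpha L)^2\,\bar\ell>0 .
\end{equation}
Since $\bar\ell\ge3/n$, it implies $b^2\ell<1$ and $n>3b^2$. In particular $n\ge4$ and $b/n<1/3$.

\subsection{The error recursion}
Let $x^*$ be the projection of $x^0$ onto $\argmin F$. In the analysis of SAPA and SAGA we translate so that $x^*=0$. Put
\[
H_i=\alpha Q_i,\qquad J_i=(I+H_i)^{-1},\qquad M_i=I-J_i=H_iJ_i,\qquad K_i=M_iJ_i,
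\]
and let $H,J,M,K$ be their averages. For a state $(x,\phi_1,\dots,\phi_n)$, define
\[
w_i=x-\phi_i,\quad g=\av H_i\phi_i,\quad h=\av M_i\phi_i,\quad \delta=\av H_iw_i=Hx-g,\quad \rho=\av M_iw_i=Mx-h .
\]
The vectors $\nabla f_i(x^*)$ cancel in the SAPA update. When index $i$ is drawn, the new iterate solves $(I+H_i)x^+=x+H_i\phi_i-g$, so the increments are
\begin{equation}\label{incr}
\Delta x=-M_iw_i-J_ig,\qquad\Delta\phi_i=w_i,\qquad\Delta g=\tfrac1nH_iw_i,\qquad\Delta h=\tfrac1nM_iw_i .
\end{equation}
All these vectors stay in the range of $Q$. We restrict to that range, so that $\alpha\mu I\preceq H\preceq aI$ and $\dist(x,\argmin F)=\norm x$. Note that $\norm x_H^2=2\alpha(F(x)-F_*)$. We also use
\begin{gather*}
\psi=H^{-1}g,\qquad\gamma=\norm\psi_H,\qquad T=\sum_i\norm{\phi_i}^2_{H_i},\qquad\sigma^2=\av\norm{w_i}^2_{H_i},\\
D=\av\norm{w_i-g}_{K_i}^2,\qquad R=D+\gamma^2+\norm g_J^2 .
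\end{gather*}
We have $b^{-1}I\preceq J_i\preceq I$, $K_i\preceq J_i$ and $M_i\preceq H_i\preceq bM_i\preceq b^2K_i$. Hence $\av\norm{w_i}^2_{K_i}\le2R$, and
\begin{equation}\label{wR}
\av\norm{w_i}_{M_i}^2\le2bR,\qquad\sigma^2\le2b^2R .
\end{equation}
The Cauchy--Schwarz inequality and the relation $H_i\preceq n\ell H$ give, for all vectors $v_i$ and $v$,
\begin{equation}\label{CS}
\norm{\av H_iv_i}_{H^{-1}}^2\le\av\norm{v_i}_{H_i}^2,\qquad\norm{H_iv}_{H^{-1}}^2\le n\ell\norm v_{H_i}^2 .
\end{equation}
Finally, let $N=J^{-1}-I=MJ^{-1}$. Matrix inversion is operator convex, so $J\succeq(I+H)^{-1}$. Therefore
\begin{equation}\label{N}
N\preceq H,\qquad M\preceq N\preceq bM,\qquad MJ^{-1}M\preceq N .
\end{equation}

\section{Main results}\label{sec:main}
For a function $\Phi$ of the state, let $\cA\Phi$ be its expected increment over one iteration, and let $\Phi^k$ be its value at iteration $k$. Define
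\[
\cE=\norm x^2+\sum_i\norm{\phi_i}_{M_i}^2,\qquad\cC=2\ip{x,g}-\frac Tn .
\]
The next two statements are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:id}
For SAPA with any $\alpha>0$, and for any matrix $S\succeq0$,
\begin{align}
\cA\cE&=-2\ip{g,Jx}+\norm g_J^2-D,\label{idE}\\
\cA\big(n\norm g_S^2\big)&=2\ip{Sg,\delta}+\tfrac1n\av\norm{H_iw_i}_S^2,\label{idg}\\
\cA T&=\norm x_H^2-\tfrac1nT=2\ip{x,\delta}-\sigma^2,\label{idT}\\
\cA\cC&=-2\tfrac{n+1}n\ip{g,\rho}-2\norm g_J^2+\tfrac1n\sigma^2-\tfrac2n\av\norm{w_i}_{M_iH_i}^2,\label{idC}\\
\cA\big(\tfrac1n\norm{x+nh}_{J^{-1}}^2\big)&=-\tfrac2n\ip{g,x}-2\ip{g,h}+\tfrac1n\av\norm{J_ig}_{J^{-1}}^2.\label{idP}
\end{align}
\end{lemma}

\begin{proposition}\label{prop:V}
Suppose that \eqref{step} holds, and let
\[
V=\cE+\frac1n\norm{x+nh}_{J^{-1}}^2+\frac n{n+1}\,\cC+(n+1)\gamma^2-n\bar\ell\norm g^2 .
\]
Then, at every state,
\[
V\ge\tfrac12(\cE+n\gamma^2)\qquad\text{and}\qquad\cA V\le-\tfrac\epsilon4R .
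\]
Moreover $V^0\le2B$, where $B=\dist(x^0,\argmin F)^2+5n\alpha(F(x^0)-F_*)$.
\end{proposition}

The mechanism is the following. If $g=0$, a long proximal step nearly exchanges $x$ and $\phi_i$ along the stiff directions of $f_i$. By \eqref{idE}, this exchange decreases $\cE$ for every step size, by at least $\sigma^2/b^2$ on average. The fluctuations of $g$ feed back about $\ell\sigma^2$. Condition \eqref{step} says that the first effect wins.

We begin with a bound that does not involve $\mu$.

\begin{theorem}\label{thm:convex}
Suppose that \eqref{step} holds, and let $\bar x^k=\frac1k\sum_{t<k}x^t$. Then SAPA satisfies, for all $k\ge n$,
\[
\EE[F(\bar x^k)-F_*]\le\frac{60}{\epsilon k}\left(\frac{\dist(x^0,\argmin F)^2}\alpha+5n\big(F(x^0)-F_*\big)\right).
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:V} gives $\sum_t\EE R^t\le4V^0/\epsilon$ and $n\EE\norm{\psi^t}_H^2\le2V^0$. By \eqref{incr},
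\[
n(\psi^{t+1}-\psi^t)=H^{-1}H_{i_t}w^t_{i_t}=x^t-\psi^t+\eta^t,
\]
where the $\eta^t$ are martingale differences. By \eqref{CS} and \eqref{wR}, $\EE\norm{\eta^t}_H^2\le2n\ell b^2\EE R^t\le2n\EE R^t$. Summing over $t<k$ gives
\[
k\bar x^k=\sum_{t<k}\psi^t+n(\psi^k-\psi^0)-\sum_{t<k}\eta^t .
\]
Since $\norm{\psi^t}_H^2\le R^t$, the triangle inequality yields
\[
k\big(\EE\norm{\bar x^k}_H^2\big)^{1/2}\le\sqrt{4kV^0/\epsilon}+2\sqrt{2nV^0}+\sqrt{8nV^0/\epsilon}\le\sqrt{60\,kV^0/\epsilon}.
\]
It remains to use $V^0\le2B$ and $\norm x_H^2=2\alpha(F(x)-F_*)$.
\end{proof}

The second theorem gives the linear rate. Since $R$ does not control $V$ with the right constant, we add a small corrector to $V$, in the manner of hypocoercivity arguments \cite{Vil}.

\begin{theorem}\label{thm:linear}
Suppose that \eqref{step} holds, and set
\[
\tau=n(1+\alpha L)+\frac1{\alpha\mu},\qquad q=1-\frac\epsilon{272\,\tau}.
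\]
Then SAPA satisfies $\EE[\dist(x^k,\argmin F)^2]\le5Bq^k$ for all $k$.
\end{theorem}
\begin{proof}
Let $\zeta=M^{-1}h$ and $\xi=\zeta-\psi$. The corrector is
\[
W=-6n\ip{x,\psi}+3n^2\norm\xi_N^2 .
\]

\emph{Step 1: the drift of $\ip{x,\psi}$.} Write $\Delta x=-g-p_i$, where $p_i=H_iJ_i(w_i-g)$. By \eqref{CS},
\[
\norm{\av p_i}_{H^{-1}}^2\le D,\qquad\av\norm{p_i}_{H^{-1}}^2\le n\ell D,\qquad\norm\delta_{H^{-1}}\le\sigma .
\]
Since $\Delta\psi=\frac1nH^{-1}H_iw_i$, we obtain
\begin{align*}
\cA\ip{x,\psi}&=\tfrac1n\ip{x,x-\psi}-\gamma^2-\ip{\av p_i,\psi}-\tfrac1n\ip{\psi,\delta}-\tfrac1n\av\ip{p_i,H^{-1}H_iw_i}\\
&\ge\tfrac1{2n}\big(\norm x^2-\norm\psi^2\big)-\gamma^2-\gamma\sqrt D-\tfrac1n\gamma\sigma-\ell\sigma\sqrt D .
\end{align*}
By \eqref{wR}, $\sigma/n\le\ell\sigma\le\sqrt{2R}$, so the last four terms add up to at least $-\frac72R$. Also $\norm\psi^2\le R/(\alpha\mu)$. Thus
\begin{equation}\label{s1}
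\cA\big(-2n\ip{x,\psi}\big)\le-\norm x^2+\Big(\frac1{\alpha\mu}+7n\Big)R .
\end{equation}

\emph{Step 2: the drift of $\xi$.} The increment $\Delta\xi=\frac1n(M^{-1}M_i-H^{-1}H_i)w_i$ has mean $-\xi/n$. We have $M^{-1}NM^{-1}=M^{-1}+J^{-1}$, and $M_i\preceq nM$ implies $M_iM^{-1}M_i\preceq nM_i$. Together with \eqref{wR}--\eqref{N}, this gives
\[
\tfrac1n\av\norm{M^{-1}M_iw_i}_N^2\le\big(1+\tfrac bn\big)\av\norm{w_i}_{M_i}^2\le4bR,\qquad
\tfrac1n\av\norm{H^{-1}H_iw_i}_N^2\le\ell\sigma^2\le2R .
\]
Consequently
\begin{equation}\label{s2}
\cA\big(n\norm\xi_N^2\big)\le-2\norm\xi_N^2+12bR .
\end{equation}

\emph{Step 3: the sizes of $V$ and $W$.} The point $\zeta$ minimizes $y\mapsto\sum_i\norm{\phi_i-y}^2_{M_i}$. Comparing with $y=x-g$, we get
\begin{equation}\label{s3}
\sum_i\norm{\phi_i}_{M_i}^2=n\norm\zeta_M^2+\sum_i\norm{\phi_i-\zeta}_{M_i}^2\le n\norm\zeta_N^2+nbD .
\end{equation}
Moreover, by \eqref{N} and $\norm g^2\le a\gamma^2$,
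\[
\tfrac1n\norm{x+nh}_{J^{-1}}^2\le\norm x^2+2n\norm\zeta_N^2,\qquad\cC\le\norm x^2+a\gamma^2,\qquad\norm\zeta_N^2\le2\norm\xi_N^2+2\gamma^2 .
\]
Adding these bounds gives $V\le3\norm x^2+6n\norm\xi_N^2+8nbR$. With \eqref{s1} and \eqref{s2}, it follows that
\[
\cA W\le-V+65\,\tau R .
\]
Next, $\norm\xi_N^2\le2b\norm\zeta_M^2+2\gamma^2$, so the equality in \eqref{s3} gives
\[
|W|\le3n\norm x^2+\frac{3n\gamma^2}{\alpha\mu}+6nb\sum_i\norm{\phi_i}^2_{M_i}+6n^2\gamma^2\le6\tau(\cE+n\gamma^2)\le12\,\tau V .
\]

\emph{Step 4: conclusion.} Let $U=(260\tau/\epsilon)V+W$. Then $\cA U\le-V$, and $U$ lies between $(248\tau/\epsilon)V$ and $(272\tau/\epsilon)V$. Hence $U+\cA U\le qU$ at every state, and
\[
\EE\norm{x^k}^2\le2\,\EE V^k\le2\cdot\tfrac{272}{248}\,q^kV^0\le5Bq^k.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:complexity}
For a suitable constant step size, SAPA reduces $\EE[\dist(x^k,\argmin F)^2]$ by a factor $\varepsilon\le1/2$ within
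\[
O\Big(\big(n+\sqrt{n\kappa}+\kappa\sqrt\ell\,\big)\log\frac n\varepsilon\Big)
\]
iterations. If $\bar\ell\le1/8$, one can take $\alpha L=\min\{\sqrt{\kappa/n},\,(8\bar\ell)^{-1/2}\}$.
\end{corollary}
\begin{proof}
Recall that $\bar\ell\le3\ell$. If $\bar\ell\le1/8$, the stated step size gives $b\le2(8\bar\ell)^{-1/2}$, hence $\epsilon\ge1/2$. It also gives $\tau\le n+2\sqrt{n\kappa}+\kappa\sqrt{8\bar\ell}$ and $B\le(1+3n^{3/2})\norm{x^0}^2$. Apply Theorem~\ref{thm:linear}.

If $\bar\ell>1/8$, then $\ell>1/24$ and a bound of order $(n+\kappa)\log(n/\varepsilon)$ suffices. This is provided by \cite[Section 4.4]{TASV}, which for $\alpha=1/(12L)$ gives
\[
\EE\norm{x^k}^2\le\Big(1+\frac n{36}\Big)\max\Big\{1-\frac1{24\kappa},\,1-\frac1{2n}\Big\}^k\norm{x^0}^2.\qedhere
\]
\end{proof}

The usual linearization argument transfers the rate to non-quadratic problems, such as logistic regression, near a nondegenerate solution.

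\begin{corollary}\label{cor:local}
Let the $f_i$ be convex and $C^2$, and let $x^*$ minimize $F$, with $\nabla^2F(x^*)\succ0$. Compute $L$, $\mu$ and $\ell$ from the matrices $Q_i=\nabla^2f_i(x^*)$. Suppose that \eqref{step} holds, and let $q<q'<1$. Then the probability that SAPA satisfies $\norm{x^k-x^*}^2=O(q'^k)$ tends to $1$ as $x^0\to x^*$.
\end{corollary}
\begin{proof}
The $n$ maps that update the state are differentiable at $(x^*,\dots,x^*)$, and their linearization is \eqref{incr}. Let $s=(q'-q)/2$ and $\hat U=U+s\sum_i\norm{\phi_i}^2$. This quadratic form is positive definite because $U\ge\norm x^2$. For the linear recursion,
\[
\cA\sum_i\norm{\phi_i}^2=\norm x^2-\frac1n\sum_i\norm{\phi_i}^2 .
\]
As $1-1/n\le q$, it follows that $\hat U+\cA\hat U\le(q+s)\hat U$. The nonlinear recursion therefore satisfies $\hat U+\cA\hat U\le q'\hat U$ on some set $\{\hat U\le r\}$ with $r>0$. So $\hat U^k/q'^k$, stopped on leaving this set, is a nonnegative supermartingale. It is almost surely bounded, and the probability of leaving is at most $\hat U^0/r$.
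\end{proof}

\begin{remark}
When $\kappa\ell\le n$, Corollary~\ref{cor:complexity} gives the accelerated complexity $n+\sqrt{n\kappa}$. For least squares with $\ell=O(d/n)$, this covers all $\kappa=O(n^2/d)$. For larger $\kappa$, the gain over the bound of \cite{TASV} is a factor of order $\sqrt{n/d}$.
\end{remark}

\section{Critical step sizes and lower bounds}\label{sec:crit}
\subsection{SAPA on isotropic problems}
Exact second-moment computations are a classical way to find the stability limit of stochastic gradient descent on least squares; see \cite{DB}. For SAPA the limit has a closed form under the assumption
\begin{equation}\label{iso}
Q_i=LP_i,\quad\text{where the $P_i$ are orthogonal projections with}\quad\av P_i=\frac1\nu I,\quad\nu\ge2,\quad n\ge3 .
\end{equation}
Here $\ell=\nu/n$, so $\nu\le n$. Least squares with rows of equal norm and $\mathsf A^\top\mathsf A$ proportional to the identity is the case $\nu=d$. Define, with $b=1+a$,
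\[
\Lambda(a)=(\nu-1)b^2+1+\Big(1+\frac an\Big)\left(\frac{(\nu-1)b^2+1}{2(\nu-1)b+2}-\frac{\nu b}a\right).
\]

\begin{theorem}\label{thm:exact}
Suppose that \eqref{iso} holds and $x^0\ne x^*$. The equation $\Lambda(a)=n$ has a unique positive solution $a_*$, and SAPA satisfies $\EE\norm{x^k-x^*}^2\to0$ if and only if $\alpha L<a_*$. Moreover,
\[
a_*=\sqrt{\frac n{\nu-1}}+O(1),
\]
with an absolute implied constant.
\end{theorem}

Condition \eqref{step} reads $\alpha L<\sqrt{n/(\nu+2)}-1$ in this case. It is therefore sharp, including its leading constant, when $\nu$ and $n/\nu$ are large.

\begin{proof}
\emph{The function $\Lambda$.} The first fraction in the last parenthesis increases with $b$ and lies in $[0,b/2]$. The second one contributes $-\nu(1+\frac1n+\frac1a+\frac an)$, whose derivative exceeds $-1$. The derivative of $(\nu-1)b^2$ is at least $2$. So $\Lambda$ increases strictly from $-\infty$ to $+\infty$. Since $\Lambda(n-1)\ge(\nu-1)(n^2-5)+1>n$, we have $1+a_*<n$. For $1\le a\le n$ we have $\Lambda(a)=(\nu-1)(b^2+O(b))$. This gives the estimate of $a_*$ when $a_*\ge1$. If $a_*<1$, then $n\le\Lambda(1)=O(\nu-1)$ and the estimate holds as well.

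\emph{An exact identity.} The averaged matrices are now scalars: $H=a/\nu$, $M=H/b$, $K=H/b^2$ and $J=1-M$. Let $J_2=\av J_i^2=J-K$. Then
\[
\nu bJ=(\nu-1)b+1,\qquad\nu b^2J_2=(\nu-1)b^2+1,\qquad J\ge J_2\ge\tfrac12 .
\]
Also $\rho=\delta/b$, $x=(g+\delta)/H$ and $b^2D=\sigma^2-2\ip{g,\delta}+H\norm g^2$. Lemma~\ref{lem:id} becomes
\begin{align*}
\cA\cE&=-\tfrac{2J_2}H\ip{g,\delta}+\big(J_2-\tfrac{2J}H\big)\norm g^2-\tfrac1{b^2}\sigma^2,\\
\cA\cC&=-\tfrac{2(n+1)}{nb}\ip{g,\delta}-2J\norm g^2+\tfrac1n\big(1-\tfrac{2a}b\big)\sigma^2,\\
\cA(n\norm g^2)&=2\ip{g,\delta}+\tfrac an\sigma^2 .
\end{align*}
Set
\[
\theta=\frac{J_2}{2J}\le\frac12,\qquad c_1=\theta-\frac1H,\qquad c_2=\frac{J_2}H+\frac{n+1}{nb}c_1,\qquad Y=\cE+c_1\cC+c_2n\norm g^2 .
\]
The terms in $\ip{g,\delta}$ and $\norm g^2$ cancel in $\cA Y$, leaving
\begin{equation}\label{exact}
\cA Y=-\chi\sigma^2,\qquad\chi=\frac{n-\nu b^2J_2-(1+a/n)bc_1}{nb^2}=\frac{n-\Lambda(a)}{nb^2}.
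\end{equation}
Since $\cE=\norm x^2+T/b$, completing the square gives
\begin{equation}\label{square}
Y=\norm{x+c_1g}^2+\Big(\frac1b-\frac{c_1}n\Big)\Big(T-\frac{n\norm g^2}H\Big)+\left[\frac{nJ_2+\theta-1/b}H+\theta\Big(\frac{n+1}b-\theta\Big)\right]\norm g^2 .
\end{equation}
By \eqref{CS}, $T\ge n\norm g^2/H$.

\emph{The case $a\ge a_*$.} Initially $T=n\norm g^2/H$ and $x+c_1g=\theta g\ne0$, so \eqref{square} gives $Y^0>0$. By \eqref{exact}, $\EE Y^k\ge Y^0$ for all $k$. If $\EE\norm{x^k}^2$ tended to $0$, so would $\EE T^k$ by \eqref{idT}, and hence so would $\EE Y^k$. This is a contradiction.

\emph{The case $a<a_*$.} Now $b<n$. In \eqref{square}, the coefficient $1/b-c_1/n$ is at least $1/(2b)$, and the square bracket is at least $(n/2-1)/H\ge n/(6bH)$. Thus
\begin{equation}\label{Ypos}
Y\ge\frac T{6b}\ge0 .
\end{equation}
As $\chi>0$, \eqref{exact} shows that $\sigma$ tends to $0$ in mean square along the iterations. The same then holds for $\delta^k$ and $g^{k+1}-g^k$, and hence for $x^{k+1}-x^k$, because $x=(g+\delta)/H$. The conditional mean of $x^{k+1}-x^k$ is $-\delta^k/b-Jg^k$. So $g^k$, and therefore $x^k$, tends to $0$ in mean square.
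\end{proof}

\subsection{Comparing SAPA to SAGA}
Small leverage scores do not allow SAGA to take long steps.

\begin{proposition}\label{prop:saga}
Let $n\ge2$ and $Q_i=LP_i$, where the $P_i$ are arbitrary orthogonal projections. If $\alpha L\ge2n/(2n-1)$ and $x^0\notin\argmin F$, then SAGA does not converge to $x^*$ in mean square.
\end{proposition}
\begin{proof}
For SAGA, $\Delta x=-g-H_iw_i$, while the other increments in \eqref{incr} and identity \eqref{idT} are unchanged. In particular $\Delta(x+ng)=-g$, whichever index is drawn. Let $Z=\norm x^2+T-\norm{x+ng}^2$. Using $\norm\delta^2\le\av\norm{H_iw_i}^2=a\sigma^2$, we find
\[
\cA Z=(a-1)\sigma^2+2\ip{g,\delta}+2n\norm g^2\ge\Big(a-1-\frac a{2n}\Big)\sigma^2\ge0 .
\]
Let $\mathcal S$ be the set of states from which $\EE\norm{x^k}^2\to0$. It is a linear subspace, and it contains the $n$ successors of each of its elements. From any state in $\mathcal S$ we have $\EE Z^k\to0$, so $Z\le0$ on $\mathcal S$.

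Suppose that the initial state is in $\mathcal S$. After one step, $w_i=-g^0\neq0$ for all $i$. Choose $i$ with $H_ig^0\ne0$ and any $j\ne i$. The difference of the successors of this state under $i$ and $j$ belongs to $\mathcal S$. It has $x+ng=0$ and $T>0$, hence $Z>0$, a contradiction.
\end{proof}

We can now show that the rate in Theorem~\ref{thm:linear} and the three terms in Corollary~\ref{cor:complexity} are of the right order.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, let $r$ be an integer with $1\le r\le n/2$, and let $0<\mu\le rL/n$. On $\R^2$, consider
\[
f_i(x)=\frac L2\mathbf 1_{\{i\le r\}}\,x_1^2+\frac\mu2x_2^2,\qquad x^0=(1,1).
\]
This problem has constants $L$, $\mu$ and $\ell=1/r$. Let $\alpha>0$ and $t>1$. If SAPA satisfies $\EE\norm{x^k}^2=O((1-1/t)^k)$, then, for an absolute constant $c>0$,
\[
t\ge c\Big(n(1+\alpha L)+\frac1{\alpha\mu}\Big)\qquad\text{and}\qquad t\ge c\big(n+\sqrt{n\kappa}+\kappa\sqrt\ell\,\big).
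\]
If SAGA satisfies the same bound, then $t\ge\kappa/4$.
\end{theorem}
\begin{proof}
Each coordinate follows its own recursion. The mean of the second coordinate is $(1+\alpha\mu)^{-k}$ for SAPA and $(1-\alpha\mu)^k$ for SAGA. In both cases $t\ge1/(2\alpha\mu)=\kappa/(2a)$. For SAGA, Proposition~\ref{prop:saga} applied to the first coordinate gives $a<2$, which proves the last claim.

Now consider the first coordinate of SAPA. It satisfies \eqref{iso} with $\nu=n/r$, so Theorem~\ref{thm:exact} gives $a<a_*=O(\sqrt r)$. We show that $t\ge nb/120$.

The relation $(1+H_i)x^+-x=H_i\phi_i-g$ shows that $\EE|H_i\phi_i^k-g^k|^2=O((1-1/t)^k)$ for each $i$. Since $H_n=0$, the same bound holds for $\EE|g^k|^2$, and hence for $\EE T^k$ and $\EE Y^k$. By \eqref{idT}, $\EE T^k\ge(1-1/n)^kT^0$, so $t\ge n$. This settles the case $a\le1$.

If $a>1$, then $\Lambda(a)\ge-4\nu\ge-4n$, so $0<\chi\le5/b^2$. Using $\sigma^2\le2Hx^2+2T/n$ together with \eqref{idT}, \eqref{exact} and \eqref{Ypos}, we get
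\[
\cA(Y+2\chi T)\ge-\frac{4\chi}nT\ge-\frac{120}{nb}(Y+2\chi T).
\]
Hence $t\ge nb/120$, the inequality being trivial when $nb\le120$.

This proves the first bound. The second follows from $na+\kappa/a\ge2\sqrt{n\kappa}$ and $a=O(\ell^{-1/2})$.
\end{proof}

\subsection{Comparing SVRP to SVRG}
With a single snapshot in place of the table, the gain disappears. Let $\varphi=(\sqrt5-1)/2$ be the positive root of $1/c=1+c$.

\begin{theorem}\label{thm:svrp}\
\begin{enumerate}
\item[(i)] Assume only (A.i) and (A.ii). Let $\alpha L\le\varphi$ and $m\ge2$. Put $\bar a=\max\{\alpha L,1/2\}$ and $\eta=1/\bar a-1-\bar a\ge0$. With either option, SVRP satisfies
\[
\EE[F(\tilde x^{s+1})-F_*]\le\min\left\{1-\frac{3\alpha\mu}{10},\ \frac{3+\eta/(\alpha\mu m)}{3+\eta}\right\}\EE[F(\tilde x^s)-F_*].
\]
\item[(ii)] Let $\alpha L>\varphi$. There are integers $\nu$ and $m_0$ such that the following holds for every multiple $n$ of $\nu$ and every $m\ge m_0$. For $f_i(x)=\frac L2\mathbf 1_{\{i\le n/\nu\}}x^2$ on $\R$ and $\tilde x^0\neq0$, SVRP with option I has $\EE|\tilde x^s|^2\to\infty$. If $\alpha L>1$, the same holds with option II. If $\alpha L\le1$, SVRG with option I and the same parameters converges linearly.
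\end{enumerate}
\end{theorem}

In (i), every fixed $\alpha L<\varphi$ gives a constant contraction per outer iteration with $m=O(\kappa)$. In (ii), $\ell=\nu/n$ can be arbitrarily small.

\begin{proof}
(i) Replace $f_i$ by $\alpha f_i$. The step size becomes $1$, the PL constant becomes $\alpha\mu$, and each $f_i$ is $c$-smooth for every $c\ge a$. Condition on $u=\tilde x^s$, and set
\[
G=\nabla F(u),\qquad\hat f_i(w)=f_i(u+w)-f_i(u)-\ip{\nabla f_i(u),w}.
\]
For one inner step with index $i$, let $w=x^k-u$, $w^+=x^{k+1}-u$ and $y=\nabla\hat f_i(w^+)$. The update reads $v:=w-w^+=G+y$. Two standard inequalities for smooth convex functions \cite[Theorem 2.1.5]{Nes} give
\[
\hat f_i(w)\le\hat f_i(w^+)+\ip{y,v}+\frac c2\norm v^2,\qquad\hat f_i(w^+)\le\ip{y,w^+}-\frac1{2c}\norm y^2 .
\]
The second compares the iterate with the snapshot rather than with a minimizer, as in \cite{AZ}. Add them, substitute $y=v-G$, and use $2\ip{v,w}=\norm w^2-\norm{w^+}^2+\norm v^2$. This yields
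\[
2\big(\ip{G,w}+\hat f_i(w)\big)+\Big(\frac1c-1-c\Big)\norm v^2\le\norm w^2-\norm{w^+}^2+\frac2c\ip{G,w-w^+}-\frac1c\norm G^2 .
\]
The mean over $i$ of $\ip{G,w}+\hat f_i(w)$ is $F(x^k)-F(u)$. Define
\[
A_0=F(u)-F_*,\qquad A_1=\frac1m\sum_{k<m}\EE[F(x^k)-F_*],\qquad\Sigma=\sum_{k<m}\EE\norm{v^k}^2 .
\]
With either option, $\EE[F(\tilde x^{s+1})-F_*]\le A_1$. Sum over $k<m$, using $w^0=0$ and $-\norm{w^m}^2-\frac2c\ip{G,w^m}\le\norm G^2/c^2$, to obtain
\begin{equation}\label{svrpkey}
2m(A_1-A_0)+\Big(\frac1c-1-c\Big)\Sigma\le-\frac{cm-1}{c^2}\norm G^2 .
\end{equation}
With $c=\varphi$ and $m\ge2$, this gives $A_1\le A_0-0.15\norm G^2$. The PL inequality then gives the first factor.

With $c=\bar a$, \eqref{svrpkey} gives $\eta\Sigma\le2m(A_0-A_1)$. The proof of \cite[Proposition 3.1]{TASV} shows that, for every minimizer $x^*$,
\[
\EE\norm{x^{k+1}-x^*}^2\le\EE\norm{x^k-x^*}^2-2\EE[F(x^k)-F_*]+\EE\norm{G+\nabla\hat f_{i_k}(w^k)}^2 .
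\]
Here $G+\nabla\hat f_i(w)=v+\nabla\hat f_i(w)-\nabla\hat f_i(w^+)$ has norm at most $b\norm v$, and $b^2\le3$. Take $x^*$ nearest to $u$ and sum over $k<m$. Quadratic growth gives $2mA_1\le2A_0/(\alpha\mu)+3\Sigma$. Multiplying by $\eta$ and eliminating $\Sigma$ gives the second factor.

(ii) The algorithm is linear on this problem, so it suffices to study one outer iteration from the snapshot $1$. In the notation of the proof of Theorem~\ref{thm:exact}, $w^k=x^k-1$ satisfies $w^{k+1}=J_{i_k}(w^k-H)$. Its law depends on $\nu$ but not on $n$. Since $1-J=H/b$ and $1-J_2=H(b+1)/b^2$, we have, as $k\to\infty$,
\[
\EE w^k\to-bJ,\qquad\EE|w^k|^2\to\frac{b^2J_2(2bJ+H)}{b+1}.
\]
As $\nu\to\infty$, $H\to0$ and $J,J_2\to1$. Therefore
\[
\lim_{\nu\to\infty}\lim_{k\to\infty}\EE x^k=-a,\qquad\lim_{\nu\to\infty}\lim_{k\to\infty}\EE|x^k|^2=1+\frac{2b\,(a^2+a-1)}{b+1}.
\]
With option I, each outer iteration multiplies the second moment of the snapshot by $\frac1m\sum_{k<m}\EE|x^k|^2$. For $a>\varphi$, this factor exceeds $1$ once $\nu$, and then $m$, are large. With option II, the mean of the snapshot is multiplied by $\frac1m\sum_{k<m}\EE x^k$, which is likewise less than $-1$ if $a>1$.

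For SVRG, $x^{k+1}=(1-H_{i_k})x^k+H_{i_k}-H$. If $a\le1$, then $\EE x^k\to0$ and
\[
\EE|x^k|^2\to\frac{a(1-1/\nu)}{2-a}<1 .
\]
So its factor is less than $1$ for large $m$.
\end{proof}

\section{Conclusion and future work}
On quadratic sums, the complexity of SAPA is the accelerated complexity $n+\sqrt{n\kappa}$ plus a term $\kappa\sqrt\ell$, and this term cannot be removed. With evenly spread data, SAPA accepts step sizes of order $\sqrt{n/d}$ times those of SAGA. For SVRP with long inner loops there is no such gain in the worst case, and the proximal step can even destroy convergence. Both conclusions agree qualitatively with the experiments of \cite{TASV}.

Two questions remain open. Our large-step results for SAPA are global only for quadratic summands, and we do not know whether Corollary~\ref{cor:local} has a global version. For SVRP with averaged snapshots, we have only located the critical value of $\alpha L$ in $[\varphi,1]$.

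\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Since $J_i+M_i=I$, for all $y$ and $\phi$ we have
\[
\norm{J_iy+M_i\phi}^2=\norm y_{J_i}^2+\norm\phi_{M_i}^2-\norm{y-\phi}_{K_i}^2 .
\]
Apply this to $x^+=J_i(x-g)+M_i\phi_i$. The sum in $\cE$ changes by $\norm x_{M_i}^2-\norm{\phi_i}_{M_i}^2$, so
\[
\Delta\cE=\norm{x-g}_{J_i}^2-\norm x_{J_i}^2-\norm{w_i-g}_{K_i}^2 .
\]
Averaging over $i$ gives \eqref{idE}. Identity \eqref{idg} follows from $\Delta g=H_iw_i/n$. Identity \eqref{idT} follows from
\[
\Delta T=\norm x_{H_i}^2-\norm{\phi_i}_{H_i}^2=2\ip{x,H_iw_i}-\norm{w_i}_{H_i}^2 .
\]
The last formula also gives
\[
\Delta\cC=2\big\langle\Delta x,\ g+\tfrac1nH_iw_i\big\rangle+\tfrac1n\norm{w_i}_{H_i}^2 .
\]
Substituting $\Delta x=-M_iw_i-J_ig$ and using $J_iH_i=M_i$ yields \eqref{idC}. Finally, $\Delta(x+nh)=-J_ig$ has mean $-Jg$, which gives \eqref{idP}.
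\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
\emph{Drift.} Apply Lemma~\ref{lem:id} to each term of $V$, with $S=H^{-1}$ and $S=I$ in \eqref{idg}. We have $Jx=x-\rho-h$ and $\ip{H^{-1}g,\delta}=\ip{g,x}-\gamma^2$. The terms in $\ip{g,x}$, $\ip{g,\rho}$ and $\ip{g,h}$ therefore cancel. Dropping nonpositive terms, we are left with
\begin{align*}
\cA V\le{}&-D-2\gamma^2-\frac{n-1}{n+1}\norm g_J^2+\frac1n\av\norm{J_ig}_{J^{-1}}^2\\
&+\frac{\sigma^2}{n+1}+\frac{n+1}{n^2}\av\norm{H_iw_i}_{H^{-1}}^2-2\bar\ell\ip{g,\delta}.
\end{align*}
In the first line, $\av\norm{J_ig}_{J^{-1}}^2\le b\norm g_J^2$ and $\frac{n-1}{n+1}-\frac bn\ge\frac35-\frac13\ge\frac14$. By \eqref{CS} and $\frac1{n+1}+\frac{n+1}n\ell\le\bar\ell$, the second line is at most
\[
\bar\ell\big(\sigma^2-2\ip{g,\delta}\big)\le\bar\ell\av\norm{w_i-g}_{H_i}^2\le\bar\ell b^2D=(1-\epsilon)D .
\]
Hence $\cA V\le-\epsilon D-2\gamma^2-\frac14\norm g_J^2\le-\frac\epsilon4R$.

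\emph{Lower bound.} Since $T\le b\sum_i\norm{\phi_i}_{M_i}^2$ and $b/n<1/2$, we have $\frac n{n+1}\cC\ge-\frac12\cE-2\norm g^2$. Moreover, $2+n\bar\ell\le2n\bar\ell\le2n/b^2$, $\norm g^2\le a\gamma^2$ and $a/b^2\le1/4$. So $(2+n\bar\ell)\norm g^2\le\frac n2\gamma^2$, and $V\ge\frac12(\cE+n\gamma^2)$.

\emph{Initial value.} When all $\phi_i$ equal $x$, we have $\gamma^2=\cC=\norm x_H^2$, $h=Mx$ and $\cE\le\norm x^2+n\norm x_H^2$. By \eqref{N}, $\frac1n\norm{x+nh}_{J^{-1}}^2\le\norm x^2+2n\norm x_H^2$. Thus $V^0\le2\norm{x^0}^2+(4n+2)\norm{x^0}_H^2\le2B$.
\end{proof}

\end{document}
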